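# Two-Sided Tracy–Widom Bounds for the Jacobi Ensembles at Finite Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two Coulomb gas rate functions of the largest Jacobi–MANOVA eigenvalue can be merged into one increasing function $\xi$, their signed root. Consider complex $N\times N$ matrices with degrees of freedom $M_1\ge N$ and $M_2\ge N+3$. We prove that for every $N\ge1$ and every $x$, the Tracy–Widom probability $F_2(\xi(x))$ lies between the exact distribution functions for the adjacent parameters $(N,M_1,M_2)$ and $(N+1,M_1+1,M_2-1)$. There is no error term. For real matrices with $M_2\ge N+2$ we prove similar bounds with shifted parameters: one for all $N$ and $x$, and the opposite one in the upper tail for $N\ge4$. The proofs use a maximum principle for the sixth Painlevé equation.

## 1. Introduction

Canonical correlation analysis and Roy's test both depend on the largest eigenvalue of the Jacobi ensemble. Its eigenvalue density on $(0,1)^N$ is proportional to

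$$\prod_i\lambda_i^{\frac\beta2(M_1-N+1)-1}(1-\lambda_i)^{\frac\beta2(M_2-N+1)-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta ,$$

with $\beta=1$ for real data and $\beta=2$ for complex data. We write $G^{(\beta)}_{N,M_1,M_2}(x)={\rm Prob}[\lambda_{\max}\le x]$.

The large $N$ behaviour is well understood. Johnstone [2] obtained the Tracy–Widom limit $F_\beta$ with error $O(N^{-2/3})$, and a correction term is computed in [4]. Ramli, Katzav and Pérez Castillo [1] calculated the rate functions on both sides of the spectral edge, following [5] on the right. Wang and Zeng [6] have given a rigorous treatment of these large deviations. Finite-size tail estimates for the classical ensembles appear in [7, 8, 9]. They involve unspecified constants, or a factor $1\pm\varepsilon$ in the exponent for $N$ large enough.

The aim of [1] was a simple formula usable at a given matrix size, and its authors saw good agreement already at $N=5$. Asymptotic theorems give no guarantee there. The usual Tracy–Widom $p$-value, for instance, can be too small, or more than a hundred times too large [3, Table 1].

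Here we show that the two rate functions of [1] and the Tracy–Widom law together bracket the exact distribution. Put $a=M_1-N\ge0$, $b=M_2-N>0$, $L=M_1+M_2$, and

$$P(z)=z(1-z),\qquad R(z)=\tfrac14\big[a^2(1-z)+b^2z-L^2P(z)\big]=\tfrac{L^2}4(z-\zeta_-)(z-\zeta_+),$$

$$\rho=-R/P,\qquad H_0(x)=\max_{x\le z<1}\,(z-x)\rho(z).$$

Here $\zeta_-<\zeta_+$ are the spectral edges. The *signed root* $\xi=\xi_{N,M_1,M_2}(x)$ has the sign of $x-\zeta_+$ and is defined by

$$\frac{|\xi|^3}{12}=\int_x^{\zeta_+}\frac{H_0}{P}\quad(x\le\zeta_+),\qquad\qquad \frac23\,\xi^{3/2}=\int_{\zeta_+}^x\frac{\sqrt R}{P}\quad(x\ge\zeta_+).\tag{1}$$

In the notation of [1] the two integrals are $2N^2\Phi^{(\max)}_-$ and $N\Phi^{(\max)}_+$. Only the definition (1) is used below.

**Theorem 1 (complex matrices).** *Let $N\ge1$, $M_1\ge N$ and $M_2\ge N+3$. For all $0<x<1$,*

$$G^{(2)}_{N+1,M_1+1,M_2-1}(x)\ \le\ F_2\big(\xi_{N,M_1,M_2}(x)\big)\ \le\ G^{(2)}_{N,M_1,M_2}(x).$$

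*The logarithmic derivatives of the three functions are in the opposite order. The second comparison needs only $M_2>N$.*

In canonical correlation analysis, the step between the two ensembles adds one variable to each set and keeps the sample size. Relabelling gives, for $N\ge2$ and $M_2\ge N+1$,

$$F_2\big(\xi_{N,M_1,M_2}(x)\big)\le G^{(2)}_{N,M_1,M_2}(x)\le F_2\big(\xi_{N-1,M_1-1,M_2+1}(x)\big).\tag{2}$$

Every quantile of $\lambda_{\max}$, however extreme, therefore lies between two explicit images of the corresponding Tracy–Widom quantile.

**Theorem 2 (real matrices).** *Let $N\ge1$, $M_1\ge N$ and $M_2\ge N+2$. For all $0<x<1$,*

$$G^{(1)}_{N,M_1,M_2}(x)\ge F_1\big(\xi_{N,M_1,M_2-1}(x)\big).$$

*If also $N\ge4$ and $\xi_{N-3,M_1-2,M_2+1}(x)\ge0$, then*

$$G^{(1)}_{N,M_1,M_2}(x)\le F_1\big(\xi_{N-3,M_1-2,M_2+1}(x)\big).$$

Under these conditions on $N,M_1,M_2$, this encloses the critical value of Roy's test at every level up to $1-F_1(0)\approx0.168$.

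The form of Theorem 1 is modelled on the inequality of Zubkov and Serov [10], which goes back to Alfers and Dinges [11]. There the normal law, evaluated at the signed root of the Cramér rate, lies between adjacent binomial probabilities. The method is a nonlinear counterpart of the Sturm comparison between zeros of classical polynomials and Airy zeros [12, §6.32]. To the right of the edge, $\xi$ is a Langer variable like the one used in [2].

Section 2 lists properties of the Tracy–Widom laws, and Section 3 sets up the comparison principle. Sections 4 and 5 treat the two sides of the edge. Sections 6 and 7 prove the theorems. Section 8 gives limiting cases and examples, and Section 9 concludes. Two auxiliary proofs are in the appendices.

## 2. Tracy–Widom laws: some preliminaries

Let $q$ be the Hastings–McLeod solution of $q''=tq+2q^3$. It is positive, with $q'<0$, and $q\sim{\rm Ai}$ at $+\infty$. At $-\infty$ it has the differentiable expansion $q=\sqrt{-t/2}\,\big(1+\frac1{8t^3}+\dots\big)$ [13, 14]. Put $S=\int_t^\infty q^2=q'^2-tq^2-q^4$. Then [15]

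$$F_2(t)=\exp\Big(-\int_t^\infty S\Big),\qquad F_1(t)^2=F_2(t)\exp\Big(-\int_t^\infty q\Big).$$

We write $k=-q'/q$ and $s=S/q^2$. For $t<0$ we also write $h=-t/2$, $U=S-h^2$ and $d=1-h/s$. The formula for $S$ becomes

$$k^2=t+s+q^2,\qquad\text{and}\qquad k^2=U/s+d^2s\quad(t<0).\tag{3}$$

The following lemma is proved in Appendix A.

**Lemma 3.**

* (i) *$k$ is increasing and $2ks\le1$.*
* (ii) *For $t<0$: $\ 0<U\le\frac17$, $\ 0<d<1$, $\ k\le\frac56$, and $k-d\sqrt s\le\frac1{4s}$.*
* (iii) *For $t\ge0$: $\ k\ge0.729$, $\ s\le0.532$, $\ q^2\le0.144$, and $q^2\le s/3$.*

Unless stated otherwise, these functions are evaluated at $t=\xi$.

## 3. Analytics: a comparison principle

### 3.1 The Painlevé equation

Let $G=G^{(2)}_{N,M_1,M_2}$ and $H=PG'/G$. Near $0$, $G$ is $x^{N(N+a)}$ times a nonvanishing analytic function. Near $1$, inclusion–exclusion gives $G=1+\sum_{j=1}^N(1-x)^{j(j+b)}f_j(x)$, with $f_j$ analytic and $f_1(1)<0$. Hence

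$$H(0+)=N(N+a)=H_0(0+),\qquad H\sim{\rm const}\cdot(1-x)^{b+1}\quad(x\to1),\tag{4}$$

and the last relation can be differentiated.

For a positive function $K$ put $p=-K'$ and $z=x+K/p$, so that $z$ is the zero of the tangent line at $x$. Call $x$ *admissible* for $K$ if $p>0$ and $z<1$. Define

$$E[K]=\big(\tfrac12P(x)K''\big)_+^2,\qquad C[K]=p^2R(z)+p^3P(z),$$

where $y_+=\max(y,0)$.

By [16, (1.27), (1.34), (1.35)], the function $f=-H-\frac{L^2}4x+\frac18(L^2-a^2+b^2)$ solves

$$f'(Pf'')^2+\big(f'[2f-(2x-1)f']+b_1b_2b_3b_4\big)^2=\prod_{j=1}^4(f'+b_j^2),$$

with $(b_j)=\frac12(L,\,b-a,\,-a-b,\,-L)$. Substituting and cancelling the factor $f'=p-L^2/4$ gives

$$\big(\tfrac12PH''\big)^2=C[H].\tag{5}$$

**Lemma 4.** *For $0<x<z<1$,*

$$(z-x)R(z)+H(x)P(z)>0.\tag{6}$$

*Moreover $H''>0$, and every $x$ is admissible for $H$.*

*Proof.* We use the standard loop equation. Integrate by parts on $[0,x]^N$ against the vector field $P(\lambda)/(z-\lambda)=P(z)/(z-\lambda)+\lambda+z-1$. This gives

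$$\frac{H(x)}{z-x}=\rho(z)+P(z)\,\mathbb E\Big[\Big(\sum_i\frac1{z-\lambda_i}+\frac a{2z}-\frac b{2(1-z)}\Big)^2\,\Big|\,\lambda_{\max}\le x\Big],$$

which proves (6).

By (4), $H''>0$ on a maximal interval $(x_1,1)$, and $H(1)=H'(1)=0$. Every point of this interval is therefore admissible, and so is $x_1$ if $x_1>0$. At an admissible point (6) gives $C[H]>0$. By (5) we would have $H''(x_1)\ne0$, so $x_1=0$. ∎

**Lemma 5.** *Let $K>0$ be $C^2$ near $x$.*

* *If $H/K$ has a local maximum greater than $1$ at $x$, then $x$ is admissible for $K$ and $E[K]>C[K]$.*
* *If $H/K$ has a local minimum less than $1$ at $x$, then $x$ is admissible for $K$ and $E[K]<C[K]$.*

*Proof.* Let $\nu$ be the extreme value. Then $H=\nu K$ and $H'=\nu K'$ at $x$, so both functions have the same $z$. With $p=-K'$, equation (5) reads

$$\big(PH''/2\nu\big)^2=p^2R(z)+\nu p^3P(z).$$

At a maximum $0<H''/\nu\le K''$, and at a minimum $H''/\nu\ge K''_+$. Since $p^3P(z)>0$, both claims follow. ∎

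Let $H^+$ and $C^+$ belong to the parameters $(N+1,M_1+1,M_2-1)$. These have the same $L$ and $a$, while $b$ becomes $b-2$. Thus

$$R^+(z)=R(z)-(b-1)z.$$

Theorem 1 follows by integration from $x$ to $1$ once we prove

$$H\le K_*\le H^+,\qquad K_*=P\xi'S(\xi).\tag{7}$$

We put $c=2-2/b$. When $b\ge3$ we have $c\ge\frac43$.

### 3.2 The edge coordinate

Under an increasing Möbius substitution $x=x(m)$, replace $H,K,R,P$ by $H/\sqrt{x'}$, $K/\sqrt{x'}$, $R/x'$, $P/x'^{3/2}$. Tangent lines go to tangent lines, and $E$ and $C$ are unchanged. We may also multiply $H,K,P$ by a constant and $R$ by its square, which multiplies $E$ and $C$ by a common factor.

Take $m$ proportional to $(x-\zeta_+)/(x-\zeta_-)$, and choose the constants so that

$$R=m,\qquad P=P_1P_2P_3,\qquad P_i=1-\varepsilon_im .$$

The points $1/\varepsilon_i$ are the images of $x=1,\infty,0$, and $\varepsilon_1>\varepsilon_2>\varepsilon_3\ge0$.

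Put $r_i=\sqrt{\varepsilon_i}$. The residues of $\sqrt R\,dx/P$ at $1,\infty,0$ have moduli $b/2,L/2,a/2$, and $N=(L-a-b)/2$. Computing them in the new coordinate gives

$$\frac2b=\frac{(\varepsilon_1-\varepsilon_2)(\varepsilon_1-\varepsilon_3)}{r_1},\qquad\frac1N=\prod_{i<j}(r_i+r_j),\qquad R^+=m-c\,r_1P_2P_3.\tag{8}$$

If $N\ge1$ and $b\ge3$, then

$$1/\varepsilon_1\ge0.97,\qquad\varepsilon_2+\varepsilon_3\le0.63.\tag{9}$$

To see the first bound, put $\vartheta=(r_2+r_3)/r_1$. Then (8) gives $r_1^3\vartheta(1+\vartheta)\le1$ and $r_1^3(1-\vartheta^2)\le\frac23$. Splitting at $\vartheta=\frac35$ yields $r_1^3\le\frac{25}{24}$. The second bound follows from $1\ge2r_2(r_2+r_3)^2\ge2(\varepsilon_2+\varepsilon_3)^{3/2}$.

Finally, put $\varepsilon=\sum\varepsilon_i$. For $m<0$ we have $H_0=m^2/4+\varepsilon m^3/8+\dots$. Expanding (1) shows that $\xi$ is $C^1$, is analytic up to $m=0$ on each side, and satisfies

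$$P\xi'=1-\tfrac14\varepsilon m+O(m^2)\quad(m\le0),\qquad P\xi'=1-\tfrac15\varepsilon m+O(m^2)\quad(m\ge0).\tag{10}$$

## 4. To the left of the edge

### 4.1 The motion of the wall

We work in the coordinate $x\in(0,\zeta_+)$. The function $(z-x)\rho(z)$ is strictly log-concave where both factors are positive, so it has a unique maximizer $z_0$. Then

$$(z-x)R(z)+H_0(x)P(z)=\tfrac{L^2}4(z-z_0)^2(z-z_1),\qquad0\le z_1<x,\tag{11}$$

and $z_1=0$ when $a=0$. The interval $[z_1,x]$ is the support of the constrained gas of [1]. Put

$$A_2=\frac1{z_0-x},\quad A_1=A_2-\frac1{1-x},\quad A_3=A_2+\frac1x,\quad A_4=A_2+\frac1{x-z_1},$$

$$\gamma=\frac{\xi'}h,\qquad v_i=\frac{A_i}\gamma,\qquad B=\frac{v_1v_2v_3}{v_4},\qquad\eta=v_4-v_1,\qquad\delta=\frac\eta h.$$

Then $0<v_1<v_2<v_3\le v_4$. As $x\to\zeta_+$, all $v_i\to1$ and $\delta\to\varepsilon_1$. Let $e_1,e_2$ be the elementary symmetric functions of $v_1,v_2,v_3$.

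By (1), $H_0=P\xi'h^2$, so $K_*-H_0=P\xi'U$. For $z>x$ write $1/(z-x)=A_2-\gamma\theta$. Then $z<1$ means $\theta<v_1$, and (11) becomes

$$\frac{(z-x)R(z)+K_*P(z)}{(z-x)^3}=P(x)^2\xi'\gamma^3\Big[U\prod_{i\le3}(v_i-\theta)+h^2\theta^2(v_4-\theta)\Big].\tag{12}$$

Setting $z=1$ gives

$$\tfrac b2(v_2-v_1)(v_3-v_1)=h^2v_1\sqrt\delta.\tag{13}$$

Consequently, replacing $R$ by $R^+$ subtracts $h\Delta(v_2-\theta)(v_3-\theta)$ from the bracket in (12), where $\Delta=c\,v_1\sqrt\delta$.

The envelope theorem and (11) give $H_0'/H_0=-A_2$ and $H_0''/H_0=\gamma^2B/2$. From $\gamma=H_0/(Ph^3)$ we get $\gamma'/\gamma=2A_2+\gamma(\frac32-e_1)$. Let a dot denote $-\gamma^{-1}d/dx=\frac h2\,d/dh$. Differentiating the $A_i$ and (13) gives

$$\dot v_i=v_i^2+\tfrac B2+v_i\big(\tfrac32-e_1\big)\quad(i\le3),\qquad\dot\eta=\eta\Big(\frac32-\frac{v_2v_3}{v_4}\Big).\tag{14}$$

Hence $\dot v_4=\frac32v_4-e_2+\frac32B$.

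**Lemma 6.** *Put $W=e_1+v_4-4$ and $\Gamma=3v_4-e_1\le3\eta$.*

* (i) *$W\ge0$ and $v_1\le1\le v_4$.*
* (ii) *If $a=0$, then $B\le1$.*
* (iii) *$1/\delta\ge1/\varepsilon_1-4h$.*
* (iv) *If $v_4/v_1\le\frac32$, then $W\le\Gamma^2/4$.*

*Proof.* (i) By (14), $\dot v_1/v_1\le\frac32(1-v_1)$. Since $v_1$ starts from $1$ at $h=0$, it never exceeds $1$. With $g_i=v_4-v_i$,

$$\dot W=-\tfrac38W(W+4)+3\Big(\frac{\Gamma^2}8-\frac{g_1g_2g_3}{v_4}\Big).\tag{15}$$

The last bracket is nonnegative, because $g_1g_2g_3\le(\Gamma/3)^3\le v_4\Gamma^2/9$. So $W\ge0$, which forces $v_4\ge1$.

(ii) Here $v_4=v_3$, and $\dot B/B=3-2v_3-\frac12(v_1+v_2)\le3(1-\sqrt B)$.

(iii) We have $v_2v_3/v_4\ge v_4-2\eta\ge1-2\eta$. So $\dot\delta/\delta\le2\eta$, that is, $d(1/\delta)/dh\ge-4$.

(iv) The logarithm of $v_4/v_1$ has derivative $\frac\eta{v_4}\big(v_2+v_3-\frac{3v_2v_3}{2v_4}\big)\ge0$. Hence $v_4\le\frac32$ for all smaller $h$ as well. On that range

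$$\dot\Gamma=\tfrac32\Gamma-(e_2-3B)\ge(\tfrac32-v_4)\Gamma\ge0.$$

Now integrate $\dot W\le-\frac32W+\frac38\Gamma^2$, which follows from (15). ∎

We next compute $E[K_*]$ and $C[K_*]$. Since $K_*=H_0S/h^2$, the zero of its tangent corresponds to $\theta=d$. The amplitude $\varphi=P\xi'$ satisfies

$$\frac{2\varphi'}\varphi+\frac{\xi''}{\xi'}=\gamma(3-e_1),\qquad\frac{\varphi''}\varphi=\gamma^2\Big(\frac52-e_1+\frac B2\Big).$$

Put

$$u_i=\frac{v_i-d}{1-d}=1+(v_i-1)\frac sh,\qquad\Omega=\frac s{2h^2}\Big[d(3-e_1)+\frac{B-1}2\Big].$$

Admissibility gives $u_i>0$. After division by the common factor $(K_*P\xi'^2/s)^2$,

$$E=(k+\Omega)_+^2,\qquad C=\frac Us\,u_1u_2u_3+d^2s\,u_4,\qquad C^+=C-\Delta u_2u_3.\tag{16}$$

### 4.2 An upper barrier when $a=0$

**Proposition 7.** *Let $a=0$, with any real $L>b>0$. Then $E[K_*]\le C[K_*]$ at every admissible $x<\zeta_+$.*

*Proof.* Here $u_3=u_4\ge1$ and $B=v_1v_2$. Put $T=u_1u_2$. Since $(v_1-d)(v_2-d)\le(\sqrt B-d)^2$, Lemma 6(ii) gives $T\le1$.

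The inequality $W\ge0$ is equivalent to $\Omega\le-(1-T)/(4s)$. By Lemma 3(ii),

$$k+\Omega\le k-(1-T)(k-d\sqrt s)=Tk+(1-T)d\sqrt s.$$

Convexity of the square and (3) now give

$$E\le Tk^2+(1-T)d^2s=TU/s+d^2s=C/u_3\le C.\qquad∎$$

### 4.3 A lower barrier

**Proposition 8.** *Let $N\ge1$ and $b\ge3$. If $x<\zeta_+$ is admissible for $K_*$ and $K_*(x)\ge H^+(x)$, then $E[K_*]\ge C^+[K_*]$ at $x$.*

*Proof.* We first show that $\delta$ and $\eta$ are small. By (6) for $H^+$, the expression (12) with $R^+$ in place of $R$ is positive for all $\theta<v_1$. Divide it by $\prod_{i\le3}(v_i-\theta)$, use $v_2,v_3\ge v_1$, and put $y=hv_1/(v_1-\theta)$. This gives

$$\tfrac17+(y-h)^2\Big(1+\frac{\delta y}{v_1}\Big)>c\sqrt\delta\,y\qquad\text{for all }y>0.\tag{17}$$

Taking $y=h$ gives $h\sqrt\delta<\frac3{28}$. If $\delta\ge2$, then $h<0.076$, which contradicts Lemma 6(iii) and (9). So $\delta<2$, $\eta<0.16$ and $v_1\ge1-\eta>0.84$.

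Next take $y=h+\frac13$. The terms containing $h$ may be dropped, because $\delta/(9v_1)\le\sqrt\delta$. We obtain

$$(c-0.133\sqrt\delta)\sqrt\delta<0.762.$$

With $c\ge\frac43$ this gives $\sqrt\delta<0.667$. By (13), $2/b\le\delta^{3/2}/v_1<0.36$, so $c>1.64$. The same inequality now gives $\sqrt\delta<\frac12$. Hence $\eta<0.054$ and $v_1>0.94$.

By (3) and Lemma 3, $(ds)^2\le k^2s\le\frac5{12}$. Since $s=h+ds$, we get $\delta s\le\eta+0.65\,\delta<\frac14$. Also $|u_i-1|\le\delta s$ for all $i$. Therefore

$$\Delta u_2u_3\ge1.64\cdot0.94\cdot\tfrac9{16}\sqrt\delta>0.86\sqrt\delta.$$

Lemma 6(iv) applies, so $e_1=3+(3W-\Gamma)/4\le3$. Thus $u_1u_2u_3\le1$ and

$$C\le k^2+d^2s^2\delta\le k^2+\tfrac12k\delta.$$

Using $B\ge v_4(v_4-\Gamma)$ and $v_4=1+(\Gamma+W)/4$, we find

$$d(3-e_1)+\frac{B-1}2\ \ge\ -\frac{(1-d)\Gamma}4-\frac W2-\frac{\Gamma^2}8\ \ge\ -\frac{(1-d)\Gamma+\Gamma^2}4 .$$

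Hence $\Omega\ge-\frac38\delta(1+3\delta s)$, and $E\ge k^2-\frac{21}{16}k\delta$. Altogether

$$C-E\le\tfrac{29}{16}\cdot\tfrac56\,\delta<0.76\sqrt\delta<\Delta u_2u_3.\qquad∎$$

## 5. The other side of the edge

### 5.1 The Langer variable

We now use the coordinate $m\in(0,1/\varepsilon_1)$. By (1), $P\xi'=1/V$, where $V=\sqrt{\xi/m}$. Put

$$\delta_i=\frac{\varepsilon_i}{\xi'P_i},\quad\Sigma=\delta_2+\delta_3,\quad e=\delta_1+\Sigma,\quad n=\frac{m\xi'}\xi,\quad\ell=\frac{1-1/n}{2\xi},\quad\Lambda=\frac V{r_1}.$$

Then $\delta_1\ge\delta_2\ge\delta_3$ and $\xi''/\xi'^2=e-\ell$. By (8),

$$(\delta_1-\delta_2)(\delta_1-\delta_3)=(2-c)\,\delta_1\Lambda.\tag{18}$$

**Lemma 9.**

* (i) *$V$ is log-convex, $1\le V\le P^{-1/3}\le1/P_1$, and $\Lambda^2\ge\max(\xi,\ 1/\varepsilon_1+\frac25\xi)$.*
* (ii) *$\frac3{10}\Sigma\le\ell\le\frac29e$.*
* (iii) *The function $\varphi=1/V$ satisfies $\varphi''/(\varphi\xi'^2)\ge-\frac{25}{196}e^2$.*

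*Proof.* Let $\tau$ have density $\frac32\sqrt{1-\tau}$ on $[0,1]$, so that $\mathbb E\tau=\frac25$ and $\mathbb E\tau^2=\frac8{35}$. By (1),

$$V^3=\mathbb E\,\frac1{P(m(1-\tau))}.$$

(i) This formula gives the log-convexity and the bounds on $V$. Jensen's inequality gives $V^{-2}\le(1-\frac35\varepsilon_1m)^{2/3}\le1-\frac25\varepsilon_1m$. Together with $\varepsilon_1m<1$, this is the bound on $\Lambda$.

(ii) Put $y_i=\varepsilon_im/P_i=\delta_i\xi n$ and $y=\sum y_i$. Note that $my_i'=y_i+y_i^2$ and $\xi^{3/2}=m^{3/2}/(Pn)$. Let $\tilde n$ be a smooth positive function. Comparing the derivatives of $\xi^{3/2}$ and $m^{3/2}/(P\tilde n)$ shows that $n\le\tilde n$ if

$$m\tilde n'\ge\tilde n\big(y-\tfrac32(\tilde n-1)\big)$$

throughout, and $n\ge\tilde n$ if the reverse inequality holds throughout.

The displayed inequality holds for $\tilde n=1+\frac49y$, since $\sum y_i^2\ge y^2/3$. The reverse holds for $\tilde n=1+\frac35(y_2+y_3)$, since $y_1\ge y_2\ge y_3$. These are the two claims.

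(iii) By the Cauchy–Schwarz inequality,

$$1-\frac1n=1-\mathbb E\prod_i\frac1{1+y_i\tau}\ \ge\ \mathbb E\frac{y\tau}{1+y\tau}\ \ge\ \frac{2y/5}{1+4y/7}.$$

This rearranges to $e-5\ell\le5\ell\xi(\frac47e-2\ell)$. From $mn'=n\big(y-\frac32(n-1)\big)$ one computes

$$-\frac{\varphi''}{\varphi\xi'^2}=\frac{e-5\ell}{2\xi}+\ell^2\le\tfrac{10}7\ell e-4\ell^2\le\tfrac{25}{196}e^2.\qquad∎$$

Let $K=\varphi S(\xi)$ with any positive amplitude $\varphi$. Put $\kappa=-\varphi'/(\varphi\xi')$ and $u_i=1+(\kappa-\delta_i)s$. Admissibility again gives $u_i>0$. After division by $(P\varphi\xi'^2q^2)^2$,

$$\begin{aligned}E&=\Big(k+\kappa-\frac{e-\ell}2+\frac{s\varphi''}{2\varphi\xi'^2}\Big)_+^2,\\ C&=\xi(1+\kappa s)^2+\frac sn(1+\kappa s)+\varphi Vq^2u_1u_2u_3,\\ C^+&=C-c\,\delta_1\Lambda\,u_2u_3.\end{aligned}\tag{19}$$

### 5.2 An upper barrier

**Proposition 10.** *For any real $N>0$, $a\ge0$, $b>0$, the function $K_1=P^{1/3}S(\xi)$ satisfies $K_1\le K_*$. At admissible points, $E[K_1]\le C[K_1]$.*

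*Proof.* Lemma 9(i) gives $\varphi V\le1$, which is the first claim. Here $\kappa=e/3$ and $\ell\le\frac23\kappa$. The geometric mean $\varphi=P^{1/3}$ is concave. Hence $E\le k^2$.

Put $\omega=\kappa\xi+1/n$. Since $1/n\ge(1-\frac43\kappa\xi)_+$, we have $\omega\ge\frac34$. By (3) and (19),

$$C-k^2\ge\tfrac23\kappa\xi s+\tfrac34\kappa s^2-q^2\big(1-\varphi Vu_1u_2u_3\big).$$

From $1/P=\prod(1+y_i)\le(1+y/3)^3$ we get $1-\varphi V\le1-P^{1/3}\le\kappa\xi/\omega\le\frac43\kappa\xi$.

The numbers $u_1\le u_2\le u_3\le1+\kappa s$ have sum $3$. If $u_2\ge1$, their product is at least $u_1\ge1-2\kappa s$. Otherwise it is at least $u_1+u_2-1\ge1-\kappa s$.

Since $q^2\le s/3$, the subtracted term is at most $\frac49\kappa\xi s+\frac23\kappa s^2$. Thus $C\ge k^2$. ∎

### 5.3 A lower barrier

Assume $N\ge1$ and $b\ge3$. For $j=2,3$, Lemma 9(i) gives $\delta_j=\varepsilon_jVP/P_j\le\varepsilon_j$. So (9) gives

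$$\Sigma\le0.63,\qquad\Lambda\ge0.98.$$

By Lemma 3, $k^2\le\xi+\min(0.68,\frac43s)$. Combining this with Lemma 9(i) gives

$$k\le1.09\Lambda\quad\text{if }k\le\tfrac54;\qquad k\le1.16\Lambda\ \text{ and }\ s\le0.4\quad\text{if }k\ge\tfrac54.\tag{20}$$

If $\Sigma\ge\delta_1$, then $\varepsilon_1\le\varepsilon_2+\varepsilon_3\le0.63$. In this case Lemma 9(i) and (18) give

$$\Lambda\ge1.25,\qquad k\le1.13\Lambda,\qquad2/b\le\delta_1/(4\Lambda)\le0.126.\tag{21}$$

**Proposition 11.** *Let $N\ge1$ and $b\ge3$. Then $E[K_*]\ge C^+[K_*]$ at every admissible $x>\zeta_+$.*

*Proof.* Now $\varphi=1/V$ and $\kappa=\ell$. Since $3\ell\le e$, we have $u_1u_2u_3\le1$. Using $1/n=1-2\ell\xi$ gives $C\le k^2+\ell s^2$. By Lemma 9(ii),

$$u_2u_3\ge(1+0.3\Sigma s)(1-0.7\Sigma s)\ge1-0.3s\ge0.84.$$

By Lemma 9(iii) it suffices to prove

$$J:=k^2-\Big(k-\frac{e-3\ell}2-0.064\,e^2s\Big)_+^2+\ell s^2\ \le\ c\,(1-0.3s)\,\delta_1\Lambda.\tag{22}$$

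Put $\theta=\Sigma/\delta_1\in[0,2]$ and $\mu=\frac12\delta_1(1+0.1\theta)$. Then $\frac12(e-3\ell)\le\mu$.

If $\mu\ge\frac67k$, then

$$J\le k^2+\ell s^2\le(0.7k+0.19)\delta_1\le1.01\,\delta_1\Lambda.$$

The right side of (22) is at least $1.12\,\delta_1\Lambda$, so (22) holds.

Assume instead that $\mu\le\frac67k$. Then $k-\mu\ge s^2/3$, so the function $2kt-t^2-\frac23s^2t$ increases for $t\le\mu$. We may therefore replace $\ell$ by $0.3\Sigma$, and $2ks\le1$ gives

$$J\le\delta_1\big[k(1+0.1\theta)+0.3\theta s^2\big]+0.064e^2-\mu^2.$$

Here $0.064e^2-\mu^2=\delta_1^2(0.0615\theta^2+0.078\theta-0.186)$.

*Case 1: $\theta\ge1$.* The last expression is at most $0.108\,\Sigma\delta_1$. By (21),

$$J\le(1.2k+0.24)\delta_1\le1.55\,\delta_1\Lambda,$$

while $0.84\,c\ge1.57$.

*Case 2: $\theta\le1$.* The last expression is at most $-0.18(\delta_1-\Sigma/2)^2$, hence at most $-0.18(2-c)\delta_1\Lambda$ by (18). It remains to check that

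$$\frac k\Lambda(1+0.1\theta)+\frac{0.3\,\theta s^2}{0.98}\le0.36+(0.82-0.3s)\,c.$$

Either $\theta\le\frac23$, or $\delta_1\le0.945$ and (18) gives $c\ge\frac32$. With (20), this leaves four evaluations:

| | $\theta\le\frac23,\ c\ge\frac43$ | $\theta\le1,\ c\ge\frac32$ |
|---|---|---|
| $k\le1.09\Lambda,\ s\le0.532$ | $1.221<1.240$ | $1.286<1.350$ |
| $k\le1.16\Lambda,\ s\le0.4$ | $1.271<1.293$ | $1.326<1.410$ |

This proves (22). ∎

## 6. Proof of Theorem 1

As $x\to0$ we have $h\to\infty$, so $K_*/H_0\to1$. As $x\to1$,

$$S(\xi)\asymp\xi^{-1}e^{-\frac43\xi^{3/2}}\asymp(1-x)^b/\xi,$$

and $\xi$ grows like a power of $|\log(1-x)|$.

*The inequality $K_*\le H^+$.* By (4), $H^+/K_*$ has a limit greater than $1$ at $0$ and tends to infinity at $1$. If it takes a value below $1$, it has an interior minimum below $1$. By (10), $K_*'$ jumps upwards at $\zeta_+$, so the minimum is not there. Elsewhere, Lemma 5 for $H^+$ contradicts Proposition 8 or Proposition 11.

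*The inequality $H\le K_*$ on the left.* Fix $x_0<\zeta_+$, with maximizer $z_0$. We reduce to $a=0$ by setting

$$R^\sharp(z)=R(z)-\frac{a^2}{4z_0^2}(z-z_0)^2\le R(z).$$

Then $R^\sharp(0)=0$ and $R^\sharp(z_0)<0$. Also $R^\sharp(1)=-(1-z_0)^2\rho'(z_0)>0$. So $R^\sharp$ corresponds to real parameters $a^\sharp=0$ and $L^\sharp>b^\sharp>0$, with $b^\sharp\le b$.

Let $K$ equal $K_*^\sharp$ to the left of $\zeta_+^\sharp$ and $K_1^\sharp$ to the right. It is continuous. By (10) its derivative jumps downwards at $\zeta_+^\sharp$, so $H/K$ has no maximum there. At all other admissible points, Propositions 7 and 10 give $E[K]\le C^\sharp[K]\le C[K]$.

Since $H_0^\sharp\ge H_0$, the limit of $H/K$ at $0$ is at most $1$. The limit at $1$ is $0$. Lemma 5 therefore gives $H\le K$.

At $x_0$ we have $H_0^\sharp=H_0$, because $z_0$ is still the critical point. Moreover $h^\sharp\ge h$ by (1), and $S/h^2$ decreases in $h$ because $d>0$. Hence $H(x_0)\le K_*^\sharp(x_0)\le K_*(x_0)$.

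*The inequality $H\le K_*$ on the right.* By continuity, $H\le K_*=K_1$ at $\zeta_+$. Also $H/K_1\to0$ at $1$. Lemma 5 and Proposition 10 give $H\le K_1\le K_*$.

This proves (7). ∎

## 7. Real matrices

For the complex distribution $G=G^{(2)}_{N,M_1,M_2}$, define $Q_1$ and $Q_0$ by

$$Q\,dx=\sqrt{-(\log G)_{uu}}\;du,$$

with $u=\log x$ for $Q_1$ and $u=-\log(1-x)$ for $Q_0$. Explicitly, with $p$ and $z$ computed from $H$,

$$P^2Q_1^2=xp(1-z),\qquad P^2Q_0^2=(1-x)pz.$$

Both are positive by Lemma 4. Appendix B proves the following finite-size version of the relation between $F_1$ and $F_2$.

**Proposition 12.** *Let $N\ge1$, $a\ge0$, $b>0$. Then*

$$2\big(\log G^{(1)}_{N,M_1,M_2+1}\big)'\le(\log G)'+Q_1.$$

*If also $a>0$, then*

$$2\big(\log G^{(1)}_{N+1,M_1,M_2+1}\big)'\ge(\log G)'+Q_0.$$

### 7.1 The first bound of Theorem 2

The function $\xi$ is convex in $u=\log x$. Indeed, on the left $(\log\xi_u)_x=\gamma(1-v_1)\ge0$. On the right $\xi_u$ is proportional to $\xi'P_2P_3$, whose logarithmic derivative is $\xi'(\delta_1-\ell)\ge0$.

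Put $T=d\log G/d\xi$. By (7), $0<T\le S$. Convexity gives $Q_1\,dx\le\sqrt{-T'}\,d\xi$. Since $1/q$ increases, integration by parts gives

$$\int_x^1Q_1\le\frac12\int_\xi^\infty\Big(q-\frac{T'}q\Big)\le\frac12\int_\xi^\infty\Big(q-\frac{S'}q\Big)=\int_\xi^\infty q.$$

Integrate the first inequality of Proposition 12 and use Theorem 1. This yields $G^{(1)}_{N,M_1,M_2+1}\ge F_1(\xi_{N,M_1,M_2})$, as required.

### 7.2 The second bound of Theorem 2

Put $Y=PQ_0$, which transforms like $H$. In the coordinate $X=-1/x<-1$ we have $P=X(1+X)$ and $Y^2=Pp$, and $R$ has leading coefficient $a^2/4$. Differentiating (5) and using (5) once more gives

$$P^2\frac{Y''}Y=R+2Y^2+(1+2X)H-\Big(\frac{aH}{2p}\Big)^2-\frac14 .$$

The last three terms are nonpositive. Hence, in every Möbius coordinate,

$$P^2Y''/Y\le R+2Y^2.\tag{23}$$

Now let $N\ge1$, $a>0$, $b\ge6$, and let $m$ and $\xi$ belong to these parameters. Let $Y$ belong to $(N+2,M_1+2,M_2-2)$. As in (8), the polynomial $R$ of that ensemble is $m-\tilde c\,r_1P_2P_3$, where $\tilde c=4-8/b\ge\frac83$.

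Define $t(m)=\xi(m)$ for $m\ge0$, and $t(m)=\int_0^m dm'/P$ for $m\le0$. The function $Y_0=q(t(m))$ is $C^1$ and piecewise smooth. We claim that

$$P^2Y_0''/Y_0\ge m-\tilde c\,r_1P_2P_3+2Y_0^2.\tag{24}$$

For $m\le0$ the left side is $t+2q^2+P'k$, evaluated at $t(m)\ge m$. Also $-P'k\le\frac56\cdot3\varepsilon_1P_2P_3$. By (9), $\frac52r_1<\frac83$, so (24) holds.

For $m\ge0$, (24) is equivalent to

$$(e-\ell)k+2q^2(V^2-1)\le\tilde c\,\delta_1\Lambda.\tag{25}$$

Log-convexity gives $\log V^2\le n-1$. Hence

$$1-V^{-2}\le\min(1,n-1)\le2(1-1/n)\le\tfrac89e\xi.$$

Splitting at $\varepsilon_1m=\frac12$ gives $V^2\le\max(4,2\varepsilon_1\xi)$. By Lemma 3(iii), $q^2\le0.144\,\exp(-1.458\,\xi)$, so $\xi q^2V^2\le0.146$. The left side of (25) is therefore at most

$$k(\delta_1+0.7\Sigma)+0.26\,e.$$

If $\Sigma\le\delta_1$, this is at most $2.51\,\delta_1\Lambda$ by (20). If $\Sigma\ge\delta_1$, it is at most $3.34\,\delta_1\Lambda$, while $\tilde c\ge3.49$ by (21). This proves (24).

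The ratio $Y/Y_0$ tends to infinity at both ends of $(-\infty,1/\varepsilon_1)$. At $-\infty$, $Y\asymp|m|$ and $t$ is bounded. At the other end, $Y\asymp(1-x)^{(b-3)/2}$ and $Y_0=O((1-x)^{b/2})$. A minimum below $1$ would contradict (23) and (24), with one-sided derivatives if it lies at $m=0$. So $Y\ge Y_0$.

For $\xi\ge0$ we conclude that

$$Q_0\,dx=Y\,dm/P\ge Vq\,d\xi\ge q\,d\xi.$$

Repeated use of Theorem 1 gives $G^{(2)}_{N+2,M_1+2,M_2-2}\le F_2(\xi)$. Integrating the second inequality of Proposition 12 for this ensemble yields

$$G^{(1)}_{N+3,M_1+2,M_2-1}(x)\le F_1\big(\xi_{N,M_1,M_2}(x)\big)\qquad(\xi\ge0).$$

Relabelling completes the proof of Theorem 2. ∎

## 8. Limiting cases and examples

**Smallest eigenvalue.** The reflection $\lambda\mapsto1-\lambda$, with $M_1\leftrightarrow M_2$, transfers both theorems to $\lambda_{\min}$.

**Wishart and Gaussian matrices.** Rescaling by $M_2$ and letting $M_2\to\infty$ gives Wishart matrices with $M=M_1$ degrees of freedom. The signed root converges to the one defined by (1) with

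$$P=z,\qquad R=\tfrac14\big[(z-M-N)^2-4MN\big],$$

the maximum in $H_0$ being over all $z\ge x$. For complex matrices, $F_2(\xi_{N,M})$ therefore lies between the exact laws for $(N+1,M+1)$ and $(N,M)$, whenever $M\ge N\ge1$.

A further limit gives the Gaussian unitary ensemble with weight $e^{-\lambda^2/2}$, for which $P=1$ and $R=z^2/4-N$. For all $N\ge1$ and all real $x$,

$$G^{\rm GUE}_{N+1}(x)\le F_2(\xi_N(x))\le G^{\rm GUE}_N(x).$$

**Examples.** At the edge the middle term is $F_2(0)\approx0.969$.

* For the GUE with $N=1$ and $x=2$, the inequalities read $0.847\le0.969\le0.977$.
* For $(N,M_1,M_2)=(1,1,4)$, the two exact laws are $x^4(6-6x+x^2)$ and $1-(1-x)^4$. At $\zeta_+=0.64$ we get $0.431\le0.969\le0.983$.

**The step is needed.** As $x\to1$,

$$1-G^{(2)}_{N,M_1,M_2}\asymp(1-x)^{b+1},\qquad1-F_2(\xi_{N-\theta,M_1-\theta,M_2+\theta})\asymp\frac{(1-x)^{b+2\theta}}{|\log(1-x)|}.$$

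So the upper bound in (2) fails if the unit step is replaced by any $\theta<\frac12$.

## 9. Summary and Conclusions

For complex Jacobi matrices with $N\ge2$, $M_1\ge N$ and $M_2\ge N+1$, the Coulomb gas rate functions and the Tracy–Widom law determine the distribution of $\lambda_{\max}$ to within one step in the parameters. One pair of inequalities covers the typical fluctuations and both kinds of large deviation. For real matrices with $M_2\ge N+2$ we obtain a valid $p$-value for Roy's test in every dimension, and a lower bound on the exact $p$-value in the upper tail when $N\ge4$.

The bounds are guarantees, and for small matrices they can be wide. Near the edge they do not improve the $O(N^{-2/3})$ rate of [2]. We have not shown that half a step suffices in (2). Nor have we proved the second real bound to the left of the edge, or treated other values of $\beta$.

## Appendix A. Proof of Lemma 3

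Put $w=-t/2-q^2$. Then

$$q''=-2qw,\qquad w'=2q|q'|-\tfrac12,\qquad w''=4q^2w-2q'^2.$$

For $t<0$ we also have $U=q'^2-w^2$ and $U'=w$.

Wherever $w\le0$ we have $w''<0$. Since $w(-\infty)=0$, it follows that $w'<0$ at such points. Also $w>0$ near $-\infty$ and $w(0)<0$. So $w$ has a single zero $t_*<0$, and it is decreasing and concave beyond $t_*$.

**(i)** We have $k'=(S-q^4)/q^2$. For $t\le t_*$, $S-q^4=U+w(h+q^2)>0$, since $U$ increases from $0$. For $t>t_*$, $(S-q^4)'=2q^2w'<0$, and the limit at $+\infty$ is $0$. So $k$ increases, and $S=\int_t^\infty q^2\le q^2/(2k)$.

**(iii)** The ratio $\varrho=q/{\rm Ai}$ satisfies $-\varrho'=2\,{\rm Ai}^{-2}\int_t^\infty q^3{\rm Ai}$ on $t\ge0$. So it decreases to $1$, and $-\varrho'\le2\varrho^3\int_t^\infty{\rm Ai}^2$. Integrating gives

$$\varrho(0)^{-2}\ge1-\tfrac43{\rm Ai}(0)|{\rm Ai}'(0)|>0.877.$$

Use ${\rm Ai}(0)=0.35502\ldots$, ${\rm Ai}'(0)=-0.25881\ldots$ and $\int_0^\infty{\rm Ai}^2={\rm Ai}'(0)^2$. We obtain

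$$q(0)^2\le0.144,\quad0.0669\le S(0)\le0.0764,\quad k(0)\ge0.729,\quad s(0)\le0.532.$$

The bounds on $q$, $k$ and $s$ extend to $t>0$, since $s'=2ks-1\le0$.

The function $S-3q^4$ is positive at $0$ and vanishes at infinity. Its derivative $q^2(12q|q'|-1)$ changes sign at most once, from positive to negative. So $S\ge3q^4$.

**(ii)** By (3), $k\le k(0)\le\sqrt{0.676}<\frac56$.

The function $U$ increases up to $t_*$ and then decreases to $S(0)$, so $U>0$. The function $Sd=U+hw$ is positive for $t\le t_*$ and at $0$. In between, its second derivative is $hw''<0$. So $d>0$.

The function $Z=|q'|-w$ solves $Z'=\frac12-2qZ$ with $Z(-\infty)=0$. Since $q$ decreases, $Z\le1/(4q)$. Next,

$$d\sqrt S-w=(\sqrt S-h)(1+q^2/\sqrt S)>0,$$

and $q'^2-d^2S=q^4U/S$ by (3). Therefore

$$|q'|-d\sqrt S\le\frac{q^4U}{S(|q'|+w)}=\frac{q^4Z}S\le\frac{q^3}{4S}.$$

Division by $q$ gives $k-d\sqrt s\le1/(4s)$.

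Finally, let $U_*=U(t_*)=Z(t_*)^2\le1/(16q(t_*)^2)$. Concavity of $w$ and $|t_*|=2q(t_*)^2$ give $U_*\le S(0)+q(0)^2q(t_*)^2$. Thus $U_*^2\le0.0764\,U_*+0.009$, and $U_*<\frac17$. ∎

## Appendix B. Proof of Proposition 12

Put $\Pi(y)=y(1+y)$. We treat two substitutions together:

* (I) $y=\lambda/(1-\lambda)$, $\ X=x/(1-x)$, $\ I=(0,X)$, $\ w=y^{(a-1)/2}(1+y)^{-(L+1)/2}$, $\ \nu=b$.
* (II) $y=-1/\lambda$, $\ X=-1/x$, $\ I=(-\infty,X)$, $\ w=|y|^{-(L+1)/2}|1+y|^{(b-1)/2}$, $\ \nu=a$.

In both cases the complex ensemble has weight $w^2\Pi$. The variable $u$ with $du=dX/\Pi$ is the one defining $Q=Q_1$ in (I) and $Q=Q_0$ in (II).

Let $Z_j$ be the integral of $\prod w(y_i)\prod_{i<i'}(y_{i'}-y_i)$ over ordered $j$-tuples in $I$. In (I), $Z_N\propto G^{(1)}_{N,M_1,M_2+1}$. In (II), $Z_{N+1}\propto G^{(1)}_{N+1,M_1,M_2+1}$. Since $\nu>0$, the integrals below converge and there are no boundary terms at the left end of $I$.

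**A recurrence.** Let $\pi_j$ be the monic orthogonal polynomials for $w^2\Pi$ on $I$, with squared norms $h_j$. Then $h_j'=w^2\Pi\pi_j^2$ at $X$. Put $\sigma_j=\sum_{i<j}h_i'/h_i$, so that $\sigma_N=(\log G)_X$.

We use the operator that links orthogonal and skew-orthogonal polynomials in [17]. Put $g_0(y)=\int^yw$ and $g_j=w\Pi\pi_{j-1}$. Then $\partial_yg_j=wf_j$, where $f_j$ is a polynomial of degree $j$. Its leading coefficient is $c_0=1$, or $c_j=j-N-\nu/2\ne0$ for $1\le j\le N$.

By de Bruijn's formula, $D_j=c_0\cdots c_{j-1}Z_j$ is the Pfaffian with entries

$$\int_I(g_i\,\partial_yg_{i'}-g_{i'}\,\partial_yg_i)=g_i(X)g_{i'}(X)-2c_ih_i\,\mathbf 1_{i'=i+1}\qquad(0\le i<i'<j),$$

bordered by the $g_i(X)$ when $j$ is odd. The Pfaffian of the first terms over any index set is the product of the $g_i(X)$. Hence, with all functions evaluated at $X$,

$$D_{j+1}=g_jD_j-2c_{j-1}h_{j-1}D_{j-1}.\tag{26}$$

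**A differential system.** We claim that for $0\le j\le N$, with terms containing $\pi_{-1}$ omitted,

$$D_{j+1}'-\tfrac12\sigma_jD_{j+1}=c_jw\pi_jD_j,\qquad D_j'-\tfrac12\sigma_jD_j=-\frac{w\pi_{j-1}}{2h_{j-1}}D_{j+1}.\tag{27}$$

Both identities hold for $j=0$. The second identity at $j$ follows from the first at $j-1$ and (26).

For the first, expand $f_j$ in the $\pi_i$, using $\langle f_j,\pi_i\rangle+\langle\pi_{j-1},f_{i+1}\rangle=g_jg_{i+1}$. Differentiating the orthogonality relations gives $(\partial_X\pi_{j-1})(X)=-\sigma_{j-1}\pi_{j-1}(X)$. Together these give the total derivative

$$\frac{dg_j}{dX}=c_jw\pi_j+\frac{h_{j-1}'}{2h_{j-1}}g_j-c_{j-1}\frac{h_{j-1}}{h_{j-2}}w\pi_{j-2}.$$

Differentiate (26), and insert this formula and the second identity at $j$ and at $j-1$. The result is the first identity at $j$.

**The product formula.** Integration by parts with the vector field $\Pi$ gives

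$$\Pi\sigma_N={\rm const}-\nu\,\mathbb E\sum_iy_i,$$

the expectation being for the complex ensemble on $I$. That expectation is minus the subleading coefficient of $\pi_N$, so its derivative is $w^2\Pi\pi_N\pi_{N-1}/h_{N-1}$.

Multiply the two identities (27) at $j=N$ and use $c_N=-\nu/2$. We obtain

$$\Big(\frac{Z_{N+1}'}{Z_{N+1}}-\frac{\sigma_N}2\Big)\Big(\frac{Z_N'}{Z_N}-\frac{\sigma_N}2\Big)=-\frac{(\Pi\sigma_N)'}{4\Pi}=\frac14\Big(Q\frac{dx}{dX}\Big)^2.\tag{28}$$

The first factor equals $w\pi_NZ_N/Z_{N+1}$, which is positive.

**Ordering the factors.** The quantity $Z_j'/Z_j$ is the density at $X$ of the largest of $j$ points. Condition the $(N+1)$-point ensemble on its smallest point $y_0$. The remaining points have the $N$-point law, tilted by the increasing function $\prod(y_i-y_0)_+$.

The ordered $N$-point density is log-supermodular. By the FKG inequality [18], the tilt makes the largest point stochastically larger. So $Z_{N+1}'/Z_{N+1}\ge Z_N'/Z_N$.

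Thus the second factor in (28) is at most $\frac12Q\,dx/dX$, and the first is at least this. Cases (I) and (II) give the two inequalities. ∎
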